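\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator*{\argmin}{argmin}

\title{Multi-view image reconstruction with an exact $\ell_1$ cost-to-move}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The algorithm of Puy and Vandergheynst estimates images and geometric transformations from multi-view measurements by alternating descent. It was designed around an $\ell_1$ penalty on the increments of the images. Its convergence theorem, however, requires this penalty to be smoothed and its weights $\lambda_k$ to stay away from zero. We remove both restrictions. For semi-algebraic problems, the exact $\ell_1$ penalty and the original schedule of weights, we show that every run has finite length, with no boundedness assumption, and converges to an approximate critical point. The proof rests on a {\L}ojasiewicz inequality that tolerates perturbations of the subgradient of fixed size. Bounded runs converge to an exact critical point if $\lambda_k\asymp 1/k$ or, under the Kurdyka-{\L}ojasiewicz property alone, if the weights follow a simple adaptive rule. Finally, two counterexamples show that $\lambda_k\asymp k^{-\beta}$ guarantees the convergence of bounded runs only for $\beta=1$.
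\end{abstract}

\maketitle

\section{Introduction}

When a scene is measured from several unknown viewpoints, the images have to be registered while they are being reconstructed. This happens, for example, in multi-frame super-resolution and in compressed sensing with a moving camera.

Puy and Vandergheynst \cite{PV} treat this problem by updating the images and the transformations in turn. To recover the coarse scales first, they penalize the $\ell_1$-norm of the wavelet coefficients of each change of the images. For the sake of their convergence proof, they then replace this norm by a Huber function with parameter $\mu>0$ \cite[Section 2.2]{PV}. That proof takes effect once all the coefficients of the increments are below $\mu$, where the penalty is quadratic. Their experiments use $\mu=10^{-10}$.

In the present work, we analyze the case $\mu=0$.

\subsection{Problem formulation}
We keep the model of \cite{PV}. The unknowns are $x=(x_0,\dots,x_l)\in\R^{(l+1)n}$, made of one background and $l$ foreground images, and $\theta=(\theta_1,\dots,\theta_l)\in\Theta=\prod_j\Theta_j$, where each $\Theta_j\subset\R^q$ is a compact box. A grid $\{u_1,\dots,u_n\}\subset\mathbb{Z}^2$, an interpolating kernel $\varphi$ and transformations $\tau_{\theta_j}$ of the plane define the matrices $S(\theta_j)=(\varphi(\tau_{\theta_j}(u_a)-u_b))_{a,b}$. Given $A_j\in\R^{m\times n}$, measurements $y_j\in\R^m$, a prior $f$ and $\kappa>0$, one minimizes
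\[
L(x,\theta)=f(x)+\kappa\,Q(x,\theta)+i_\Theta(\theta),\qquad
Q=\sum_{j=1}^lQ_j,\quad Q_j(x,\theta_j)=\norm{A_j(S(\theta_j)x_0+x_j)-y_j}^2,
\]
where $i_\Theta$ is the indicator function of $\Theta$. The penalty on the increments involves a matrix $\Psi$ with columns $\psi_1,\dots,\psi_N\in\R^{(l+1)n}$. We assume throughout:
\begin{itemize}
\item[(H)] $f$ is proper, convex and lower semicontinuous, $L$ is bounded below, $\Psi\Psi^\top=I$, and $S$ is $\mathcal C^{1,1}$ (it has a Lipschitz derivative) on a neighborhood of each $\Theta_j$.
\end{itemize}
These are the assumptions of \cite{PV}, except that $S$ is required to be $\mathcal C^2$ there.

\subsection{Related works}
The convergence theorem of \cite{PV} belongs to the line of work \cite{AB,ABRS,ABS} based on the Kurdyka-{\L}ojasiewicz (KL) property. This approach has since been extended to linearized steps \cite{BST}, to variable metrics and additive errors \cite{FGP,Ochs,Sun}, and to methods without descent \cite{Qiu}. Recent contributions include sharper rates for alternating minimization with quadratic penalties \cite{BMMS}, and convergence when the objective is smoothed with a vanishing parameter \cite{Tao}. Penalties that are sufficiently curved functions of a quasi-distance are studied in \cite{BS}. These analyses bound a subgradient by a quantity that vanishes with the step, up to a decaying error. An $\ell_1$ penalty provides no such bound, since the images can stop moving while all the subgradients are of order $\lambda_k$.

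Penalties with a kink at the origin are known in optimization as dry friction \cite{BC,AA,Adly}. When the friction acts on all the variables, finite length follows from the decrease of the energy, and the limit is an approximate critical point. We use this observation for the images. It gives no information on the length of $(\theta^k)$, because the parameters feel no friction and are driven by the moving images. To our knowledge, the convergence of this coupled scheme has not been established before.

\subsection{Main contribution and organization of the paper}
Our main result, Theorem \ref{th:main}, contains Theorem 1 of \cite{PV}. It extends it to the exact $\ell_1$ penalty, to vanishing weights and to $\mathcal C^{1,1}$ kernels, and it provides rates. Theorem \ref{th:sharp} shows that the exponent in each of our conditions involving $1/k$ is optimal. It also shows that the theorem of \cite{PV} becomes false if one merely sets $\mu=0$: a bounded run may then have no limit at all.

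Section \ref{sec:method} recalls the algorithm. The two theorems are stated in Section \ref{sec:conv}, the counterexamples are built in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes. The appendices contain the new {\L}ojasiewicz inequality and the convergence proofs.

\subsection{Notations and definitions}
The Euclidean norm is $\norm{\cdot}$, and $z=(x,\theta)$. We write $a_k\lesssim b_k$ if $a_k\leq Cb_k$ with $C$ independent of $k$, and $a_k\asymp b_k$ if $a_k\lesssim b_k\lesssim a_k$. A sequence $(z^k)$ has \emph{finite length} if $\sum_k\norm{z^{k+1}-z^k}<\infty$, in which case it converges.

As $L$ is the sum of a convex function and a $\mathcal C^1$ function, its Fr\'echet and limiting subdifferentials both equal
\[
\partial L(z)=\kappa\nabla Q(z)+\partial f(x)\times\partial i_\Theta(\theta).
\]
Let $K=\frac12\Psi[-1,1]^N$ and, for $\lambda\geq0$,
\[
\partial^\lambda L(z)=\partial L(z)+\lambda K\times\{0\}.
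\]
These set-valued maps have closed graphs. We call $z$ \emph{$\lambda$-critical} if $0\in\partial^\lambda L(z)$, and \emph{critical} if $0\in\partial L(z)$.

The function $L$ has the \emph{KL property} if the following holds at each $\bar z$ with $\partial L(\bar z)\neq\emptyset$. There are $\eta>0$ and a continuous concave function $\chi$ on $[0,\eta)$, with $\chi(0)=0$ and $\chi'$ continuous and positive on $(0,\eta)$, such that
\begin{equation}\label{eq:KL}
\chi'(L(z)-L(\bar z))\,\norm{w}\geq1
\end{equation}
whenever $z$ is near $\bar z$, $0<L(z)-L(\bar z)<\eta$ and $w\in\partial L(z)$. It has \emph{exponent} $\alpha$ at $\bar z$ if one can take $\chi(r)=cr^{1-\alpha}$.

\section{The alternating descent method}\label{sec:method}

In this section, we recall the two steps of the algorithm of \cite{PV} and record the estimates that they satisfy. We fix $\mu\geq0$, $\lambda_\theta>0$ and a bounded sequence of positive weights $(\lambda_k)_{k\geq1}$. A \emph{run} is any sequence $(z^k)_{k\geq1}$ produced by these steps from a point with $L(z^1)<\infty$. We set
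\[
e_k=\norm{x^{k+1}-x^k},\qquad d_k=\norm{\theta^{k+1}-\theta^k}.
\]

\subsection{First step: the images}
Let $h_\mu(t)=t^2/(2\mu)$ if $|t|<\mu$, and $h_\mu(t)=|t|-\mu/2$ otherwise.\footnote{The constant is printed as $+\mu/2$ in \cite{PV}. Continuity requires the minus sign.} The cost-to-move is $g_\mu(x)=\frac12\sum_ih_\mu(\scp{\psi_i}{x})$. In particular,
\[
g_0(x)=\tfrac12\norm{\Psi^\top x}_1=\max_{p\in K}\scp{p}{x}
\]
is a norm. The first step picks any
\begin{equation}\label{eq:step1}
x^{k+1}\in\argmin_x\ L(x,\theta^k)+\lambda_k\,g_\mu(x-x^k).
\end{equation}
A minimizer exists because $L$ is lower semicontinuous and bounded below, and $g_\mu$ is coercive.

We read $\min(1,t/\mu)$ as $1$ when $\mu=0$. We have $h_\mu(t)\geq\frac12|t|\min(1,|t|/\mu)$, and the subgradients of $h_\mu$ at $t$ have modulus at most $\min(1,|t|/\mu)$. Moreover, $\norm{x}/\sqrt N\leq\max_i|\scp{\psi_i}{x}|\leq\norm x$. Hence
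\begin{equation}\label{eq:g}
g_\mu(x)\geq\frac{\norm x}{4N}\min\Big(1,\frac{\norm x}\mu\Big),\qquad
p\in\partial g_\mu(x)\ \Longrightarrow\ p\in K,\quad\norm p\leq\sqrt N\min\Big(1,\frac{\norm x}\mu\Big).
\end{equation}

\subsection{Second step: the transformation parameters}
For each $j$, let $G_j=\nabla_{\theta_j}Q_j(x^{k+1},\theta_j^k)$. Let $H_j=2J_j^\top J_j$, where $J_j$ is the Jacobian of $\theta_j\mapsto A_jS(\theta_j)x_0^{k+1}$ at $\theta_j^k$. The second step sets $\theta_j^{k+1}=\theta_j^k+\Delta_j$ with
\begin{equation}\label{eq:step2}
\Delta_j=\argmin_{\Delta\in\Theta_j-\theta_j^k}\ \scp{G_j}{\Delta}+\tfrac12\scp{\Delta}{(H_j+\nu_jI)\Delta}.
\end{equation}
Here $\nu_j=2^i\lambda_\theta$, and $i\geq1$ is the first integer for which
\begin{equation}\label{eq:test}
Q_j(x^{k+1},\theta_j^k+\Delta_j)\leq Q_j(x^{k+1},\theta_j^k)+\scp{G_j}{\Delta_j}+\tfrac12\scp{\Delta_j}{(H_j+(\nu_j-\lambda_\theta)I)\Delta_j}.
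\end{equation}
Let $\Gamma$ be a Lipschitz constant of $\nabla_{\theta_j}Q_j(x^{k+1},\cdot)$ on $\Theta_j$. By the descent lemma, \eqref{eq:test} holds as soon as $\nu_j-\lambda_\theta\geq\Gamma$. The search therefore stops, and
\begin{equation}\label{eq:nu}
2\lambda_\theta\leq\nu_j\leq2(\Gamma+\lambda_\theta).
\end{equation}

Suppose now that $(x^k)$ is bounded. Then $\nabla Q$ is Lipschitz on a convex set containing all the points $(x^{k'},\theta^k)$, and $H_j$ and $\nu_j$ are bounded uniformly in $k$. The optimality conditions of \eqref{eq:step1} and \eqref{eq:step2} read
\[
-\lambda_kp_k-\kappa\nabla_xQ(x^{k+1},\theta^k)\in\partial f(x^{k+1}),\qquad
-G_j-(H_j+\nu_jI)\Delta_j\in\partial i_{\Theta_j}(\theta_j^{k+1}),
\]
for some $p_k\in\partial g_\mu(x^{k+1}-x^k)$. Multiplying the second inclusion by $\kappa$ and adding $\kappa\nabla Q(z^{k+1})$, we obtain
\begin{equation}\label{eq:w}
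w_{k+1}\in\partial L(z^{k+1})\quad\text{such that}\quad\norm{w_{k+1}+\lambda_k(p_k,0)}\lesssim d_k.
\end{equation}

\section{Convergence analysis}\label{sec:conv}

We first state the convergence result. We then list models to which it applies, and discuss how far the conditions on the weights can be relaxed.

\subsection{General convergence result}

\begin{theorem}\label{th:main}
Under \textup{(H)}, the algorithm is well defined and every run has the following properties.
\begin{enumerate}
\item \textup{(Descent.)} For all $k$,
\begin{equation}\label{eq:dec}
L(z^k)-L(z^{k+1})\geq\lambda_k\,g_\mu(x^{k+1}-x^k)+\frac{\kappa\lambda_\theta}2\,d_k^2.
\end{equation}
Moreover $d_k\to0$, and $e_k\to0$ if $\inf_k\lambda_k>0$.

\item \textup{(Weights with a positive limit.)} Let $\mu=0$ and let $L$ be semi-algebraic. If $0\leq\lambda_k-\lambda\lesssim1/k$ for some $\lambda>0$, then $(x^k,\theta^k)$ has finite length and its limit is $\lambda$-critical.

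\item \textup{(Weights that may vanish.)} Let $\mu=0$, let $L$ be semi-algebraic and let $(x^k)$ be bounded.
\begin{enumerate}
\item If there is $C$ such that $j\lambda_j\leq Ck\lambda_k$ for all $j\leq k$, then $(x^k)$ has finite length.
\item If $\lambda_k\lesssim1/k$, then $(\theta^k)$ has finite length.
\end{enumerate}
If $\lambda_k\asymp1/k$, the run converges to a critical point $z^*$, and $\norm{z^k-z^*}\lesssim k^{-\gamma}$ for some $\gamma>0$.

\item \textup{(Adaptive weights.)} Let $\mu\geq0$, let $L$ have the KL property and let $(x^k)$ be bounded. Fix $\rho\in(0,1)$ and $\varepsilon_1>0$, and assume that
\[
\lambda_k\asymp\mu+\varepsilon_k,\qquad\text{where}\quad\varepsilon_{k+1}=\max(\rho\,\varepsilon_k,\,d_k).
\]
Then $(x^k,\theta^k)$ has finite length and converges to a critical point $z^*$. If $L$ has exponent $\alpha$ at $z^*$, then $\norm{z^k-z^*}$ decays geometrically for $\alpha=\frac12$, and is $O(k^{-(1-\alpha)/(2\alpha-1)})$ for $\alpha\in(\frac12,1)$.
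\end{enumerate}
\end{theorem}

\begin{proof}
Both steps were shown to be well defined in Section \ref{sec:method}. The optimal value of \eqref{eq:step2} is nonpositive, so by \eqref{eq:test} the second step lowers $Q_j$ by at least $\lambda_\theta\norm{\Delta_j}^2/2$. Comparing $x^{k+1}$ with $x^k$ in \eqref{eq:step1} then gives \eqref{eq:dec}. As $L$ is bounded below, the right-hand side of \eqref{eq:dec} is summable, and the first point follows from \eqref{eq:g}. The second and third points are proved in Appendix \ref{app:A}, and the fourth in Appendix \ref{app:B}.
\end{proof}

Since $\Theta$ is compact, $(\varepsilon_k)$ is bounded. For $\mu>0$, the condition of the fourth point therefore just says that the weights lie between two positive constants. This is how Theorem 1 of \cite{PV} is recovered.

In the second point, ``$\lambda$-critical'' cannot be strengthened. Indeed, if $\mu=0$ and $\lambda_k=\lambda$, every constant sequence at a $\lambda$-critical point is a run. The KL inequality is of no help near a limit that is not critical. We work instead with the energy
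\[
L(x,\theta)-\lambda\,g_0(x-x^*),\qquad x^*=\lim_kx^k,
\]
which discounts the least cost that the images still have to pay. Proposition \ref{prop:loj} shows that it obeys a {\L}ojasiewicz inequality with respect to the whole set $\partial^\lambda L$.

\subsection{Examples of admissible models}
The objective $L$ is semi-algebraic when $f$, $\varphi$ and $(\theta_j,u)\mapsto\tau_{\theta_j}(u)$ are. This covers $\ell_1$ and total variation priors, piecewise polynomial kernels with compact support, and affine transformations. It also covers exact homographies, provided that their denominators do not vanish on the grid for parameters in $\Theta_j$. The sequence $(x^k)$ is bounded whenever $f$ is coercive, and the second point needs no such condition.

The kernel proposed in \cite{PV} is $\varphi=\phi\otimes\phi$, with $\phi$ the cubic interpolator of Keys \cite{Keys}. It is $\mathcal C^{1,1}$ but not $\mathcal C^2$, since $\phi''(1^-)=4$ and $\phi''(1^+)=2$. The weaker regularity in (H) is thus needed to cover it.

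\subsection{Influence of the weights}
The schedule used in \cite{PV} is $\lambda_{k+1}=\max(0.9\lambda_k,0.1)$. It is eventually constant, so the second point of Theorem \ref{th:main} applies to it. By the fourth point, exact criticality is obtained for $\mu=0$ with the rule
\[
\lambda_{k+1}=\max\big(0.9\,\lambda_k,\ c\,\norm{\theta^{k+1}-\theta^k}\big),\qquad c>0.
\]
One could think of simply removing the floor $0.1$, or of approaching it more slowly. The next theorem, proved in Section \ref{sec:ex}, shows that both changes can destroy convergence.

\begin{theorem}\label{th:sharp}
Let $\mu=0$ and $\lambda_\theta>0$. The problems below satisfy \textup{(H)}, with $L$ semi-algebraic and $S$ of class $\mathcal C^2$.
\begin{enumerate}
\item Let $\beta>1$. For all positive weights $\lambda_k\lesssim k^{-\beta}$, there are a problem and a bounded run such that $(x^k)$ does not converge.
\item Let $0<\beta<1$ and $\lambda\geq0$. There are nonincreasing weights with $\lambda_k-\lambda\asymp k^{-\beta}$, a problem and a bounded run such that $(\theta^k)$ does not converge.
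\end{enumerate}
\end{theorem}

Consequently, for $\mu=0$ and $\beta\geq0$, \emph{the condition $\lambda_k\asymp k^{-\beta}$ forces all bounded runs on all semi-algebraic problems to converge if and only if $\beta=1$}. The case $\beta=0$ is excluded by the second point of Theorem \ref{th:sharp} with $\lambda>0$.

\subsection{Limitations}
As in \cite{PV}, the subproblems are solved exactly, and the limit need not be a global minimizer. The counterexamples use priors and transformations built for the purpose. The weights of the second one are piecewise constant. For the regular schedule $\lambda_k=k^{-\beta}$ with $0<\beta<1$, point 3(a) gives the convergence of the images, but we do not know whether the parameters always converge.

\section{Counterexamples}\label{sec:ex}

In this section, we prove Theorem \ref{th:sharp}. We first show that the multi-view model contains a general class of least-squares problems, and then build both examples in this class.

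\subsection{A reduced model}
Let $l=1$. Let $f_0\colon\R^r\to\R$ be convex, semi-algebraic and bounded below, and let $M(\theta)\in\R^{m\times(r+1)}$ be smooth and semi-algebraic near $\Theta$. For $\xi\in\R^r$, put $\xi_{r+1}=1$ and $R(\xi,\theta)=M(\theta)(\xi_1,\dots,\xi_{r+1})^\top$. We claim that there is a problem as in Theorem \ref{th:sharp} in which the domain of $f$ is parametrized affinely by $\xi$, and
\begin{equation}\label{eq:red}
f=f_0(\xi),\qquad Q=\norm{R(\xi,\theta)}^2,\qquad H_1=2(\partial_\theta R)^\top\partial_\theta R,\qquad g_0(x-x')=\frac m2\norm{\xi-\xi'}_1.
\end{equation}

Take $\Psi=I$, $y_1=0$ and $\varphi=\phi\otimes\phi$, where $\phi(t)=(1-t^2)\max(1-t^2/4,0)^3$. This kernel is interpolating and $\mathcal C^2$. As $\phi'(-1)\neq0$, the map $t\mapsto\phi(t-1)$ has a smooth semi-algebraic inverse $\zeta$ near $0$. In a large grid, choose pixels $u_{ab}$, for $a\leq m$ and $b\leq r+1$, on distinct horizontal lines and away from the border. Set $f(x)=f_0(\xi)$ if $x_1=0$ and $x_0$ equals $\xi_b$ at each $u_{ab}+(1,0)$ and $0$ elsewhere. Set $f(x)=+\infty$ if $x$ is not of this form. Let $\ell_{ab}$ be polynomials equal to $1$ at $u_{ab}$ and to $0$ at the other grid points. For a small $\epsilon>0$, define
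\[
\tau_\theta(u)=u+\Big(\sum_{a,b}\ell_{ab}(u)\,\zeta(\epsilon M_{ab}(\theta)),\ 0\Big).
\]
The value of $S(\theta)x_0$ at $u_{ab}$ is then $\epsilon M_{ab}(\theta)\xi_b$. Let the $a$-th row of $A_1$ sum these values over $b$ and divide by $\epsilon$. The residual is $R(\xi,\theta)$, and \eqref{eq:red} follows. From now on we drop the index $j=1$.

\subsection{Fast decay: the images do not converge}
In this example, the matrix $H$ makes $\theta^k$ spiral into the origin, and the friction is too weak to keep the image from following its angle.

Choose an integer $s\geq2$ with $s/(s-1)\leq\beta$. Identify $\xi,\theta\in\R^2$ with complex numbers and write $\varrho=|\theta|^2$. Take $\Theta=[-\frac12,\frac12]^2$, $f_0=0$ and
\[
R(\xi,\theta)=\Big(\xi\bar\theta-\mathrm i\theta,\quad1-(1+\mathrm i)\xi\bar\theta^2,\quad\Big(1+\varrho^s-\frac{2\varrho^2}{1+2\varrho}\Big)^{1/2}\Big)\in\mathbb C^2\times\R.
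\]
Thus $m=5$. Expanding the squares gives, for $\theta\neq0$,
\[
Q=2+\varrho^s+D\,|\xi-X(\theta)|^2,\qquad D=\varrho(1+2\varrho),\quad X(\theta)=\theta^2/D.
\]
Below, all implied constants depend only on $s$ and $\lambda_\theta$. Let $\eta>0$ be small, and suppose that $\varrho_k=|\theta^k|^2$ satisfies
\begin{equation}\label{eq:ind}
0<\varrho_k\leq\eta,\qquad\lambda_k\leq\kappa\eta\varrho_k^s.
\end{equation}
The optimality condition of the first step gives
\begin{equation}\label{eq:track}
|\xi^{k+1}-X(\theta^k)|\leq\frac{2\lambda_k}{\kappa\varrho_k}\leq2\eta\varrho_k^{s-1}.
\end{equation}
The derivatives of $D$ and $X$ are $O(|\theta|)$ and $O(1/|\theta|)$ respectively. Hence
\[
\nabla_\theta Q(\xi^{k+1},\theta^k)=\varrho_k^{s-1}\theta^k\,(2s+O(\eta)).
\]
For $v=v_1+\mathrm iv_2$, the derivative of the first component of $R$ in the direction $\theta^kv$ is
\[
\xi^{k+1}\bar\theta^k\bar v-\mathrm i\theta^kv=\theta^k\big((1-\mathrm i)(v_1+v_2)+O(\eta)|v|\big).
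\]
The other components have $\theta$-derivatives of size $O(|\theta^k|)$. In the orthonormal basis $(\theta^k,\mathrm i\theta^k)/|\theta^k|$, we thus have
\[
H=4\begin{pmatrix}1&1\\1&1\end{pmatrix}+O(\eta).
\]
Since $|\xi^{k+1}|\leq2$, \eqref{eq:nu} confines $\nu$ to a fixed compact subset of $(0,\infty)$. For small $\eta$ the constraint in \eqref{eq:step2} is inactive, and
\[
\theta^{k+1}=\theta^k\Big[1-2s\varrho_k^{s-1}\Big(\frac{4+\nu-4\mathrm i}{\nu(8+\nu)}+O(\eta)\Big)\Big].
\]
We can therefore fix $\eta$ and $0<c_1<c_2$, independent of $\kappa$, such that \eqref{eq:ind} implies
\begin{equation}\label{eq:spiral}
c_1\leq\varrho_{k+1}^{1-s}-\varrho_k^{1-s}\leq c_2,\qquad c_1\varrho_k^{s-1}\leq\arg(\theta^{k+1}/\theta^k)\leq c_2\varrho_k^{s-1}.
\end{equation}

By the choice of $s$, we can take $\kappa$ so large that $\lambda_k\leq\kappa\eta(\eta^{1-s}+c_2k)^{-s/(s-1)}$ for all $k$. Start from $\theta^1=\sqrt\eta$ and any $\xi^1$. By induction, \eqref{eq:ind} and \eqref{eq:spiral} hold for all $k$. Thus $\varrho_k^{s-1}\asymp1/k$, and the argument of $\theta^k$ increases to infinity by steps that tend to zero. By \eqref{eq:track}, $\xi^{k+1}=\exp(2\mathrm i\arg\theta^k)+o(1)$. The run is bounded, and every point of the unit circle is a cluster point of $(\xi^k)$. This proves the first point of Theorem \ref{th:sharp}.

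\subsection{Slow decay: the parameters do not converge}
In this example, each drop of the weight halves the variable $\xi$. The parameters then have to travel along a curved valley, of Rosenbrock type, whose extent in one coordinate does not shrink.

Choose an integer $s\geq4$ such that the odd number $p=2s-7$ satisfies $p/\beta\geq2s+2$. Let $\xi\in\R$, $\theta=(t,u,\omega)\in\Theta=[-200,200]^3$, $\kappa=1$ and $h(w)=12(w-1)(2-w)$. Take
\[
f_0(\xi)=\frac32\Big(\lambda\xi+\frac{\xi^{p+1}}{p+1}\Big),\qquad
R=\big(t^{s-2}(t-\xi),\ \ t^s(u/t-1),\ \ t^s(\omega-h(u/t))\big).
\]
The map $R$ is polynomial, $m=3$, and
\[
Q=t^{2s-4}(t-\xi)^2+t^{2s}\,U(u/t,\omega),\qquad U(w,\omega)=(w-1)^2+(\omega-h(w))^2.
\]
The iterations are grouped in stages, labeled by $a=a_1,a_1/2,a_1/4,\dots$, with $a_1$ small. Stage $a$ lasts $\lceil a^{-p/\beta}\rceil\geq a^{-2s-2}$ iterations and uses $\lambda_k=\lambda+a^p$. These weights are nonincreasing, and $\lambda_k-\lambda\asymp k^{-\beta}$. We start from $\xi^1=2a_1$ and $\theta^1=(2a_1,2a_1,0)$.

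In stage $a$, we use the scaled coordinates $(\hat t,\hat u,\omega)=(t/a,u/a,\omega)$. Implied constants are independent of $a$ and $a_1$. We prove the following claim for all small $a$.

\smallskip
\emph{Suppose that the stage starts with $\xi\geq a$ and with $(\hat t,\hat u,\omega)$ within $a^{1/4}$ of $(2,2,0)$. Then $\xi=a+O(a^5)$ after each of its iterations, $\omega\geq1$ after one of them, and $(\hat t,\hat u,\omega)=(1,1,0)+O(a^{1/2})$ at its end.}
\smallskip

The conclusion implies the hypothesis of the next stage. The run is then bounded, with $\liminf_k\omega^k\leq0$ and $\limsup_k\omega^k\geq1$, which proves the second point of Theorem \ref{th:sharp}.

\smallskip\noindent\emph{One iteration.} Let $\mathcal R=\{\frac12\leq\hat t\leq3,\ |\hat u|\leq4,\ |\omega|\leq100\}$, and suppose that the parameters have remained in $\mathcal R$ since the start of the stage. The function $F=f_0+Q(\cdot,\theta^k)$ has the increasing derivative
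\[
F'(\xi)=\tfrac32(\lambda+\xi^p)+2t^{2s-4}(\xi-t).
\]
Since $2s-3=p+4$, we have $F'(0)>-\frac32\lambda_k$, and the solution of $F'(\xi_+)=\frac32\lambda_k$ is $\xi_+=a+O(a^5)$. Hence $\xi^{k+1}=\min(\xi^k,\xi_+)=a+O(a^5)$. Define
\[
V(\theta)=Q(a,\theta)=a^{2s-2}P(\hat t)+a^{2s}\,\hat t^{\,2s}\,U(\hat u/\hat t,\omega),\qquad P(\hat t)=\hat t^{\,2s-4}(\hat t-1)^2.
\]
For $\xi=O(a)$, and on a fixed neighborhood of $\mathcal R$ in scaled coordinates, we have $\nabla_\theta Q=O(a^{2s-3})$, while $\nabla^2_\theta Q$, $\partial_\xi\nabla_\theta Q$ and $H$ are $O(a^{2s-4})$. So the constraint in \eqref{eq:step2} is inactive and \eqref{eq:test} holds with $\nu=2\lambda_\theta$. As $4s-7\geq2s+1$, we obtain
\begin{equation}\label{eq:gd}
\theta^{k+1}=\theta^k-\frac1{2\lambda_\theta}\nabla V(\theta^k)+O(a^{2s+1}).
\end{equation}
In particular, $\hat t$ changes by $-\frac{a^{2s-4}}{2\lambda_\theta}(P'(\hat t)+O(a^2))$, while $\hat u$ and $\omega$ change by $O(a^{2s-2})$. All three changes are $O(a^4)$.

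\smallskip\noindent\emph{First phase.} While $\hat t>1+a^{3/2}$, we have $P'(\hat t)\geq2(\hat t-1)>2a^{3/2}$. Therefore $|\hat t-1|\leq a^{3/2}$ is reached after $O(a^{5/2-2s})$ iterations. Meanwhile $\hat u$ and $\omega$ move by $O(a^{1/2})$, so the parameters stay in $\mathcal R$. At the end of this phase, $u/t=2+o(1)$ and $V/a^{2s}=U(2,0)+o(1)=1+o(1)$.

\smallskip\noindent\emph{Second phase.} The parameters now lie in $\mathcal B=\{\theta\in\mathcal R:V(\theta)\leq2a^{2s}\}$. On this set $\hat t=1+O(a)$ and $U\leq3$, whence $|\hat u|\leq3$ and $|\omega|\leq60$. A step from $\theta^k\in\mathcal B$ thus lands in $\mathcal R$. There are two cases.
\begin{itemize}
\item If $\norm{\nabla V(\theta^k)}\geq a^{2s+1/2}$, then \eqref{eq:gd} and Taylor's formula give $V(\theta^{k+1})\leq V(\theta^k)-a^{4s+1}/(4\lambda_\theta)$.
\item Otherwise, the derivatives in $u$ and $\omega$ show that $\nabla U=O(a^{1/2})$. Thus $\omega-h(u/t)$ and $u/t-1$ are $O(a^{1/2})$. The derivative in $t$ shows that $P'(\hat t)=O(a^2)$, and so $\hat t=1+O(a^2)$. Hence $V(\theta^k)=O(a^{2s+1})$ and, by \eqref{eq:gd}, $V(\theta^{k+1})=O(a^{2s+1})$.
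\end{itemize}
In both cases $\theta^{k+1}\in\mathcal B$. The second case occurs within $O(a^{-2s-1})$ iterations, hence before the stage ends, and $V=O(a^{2s+1})$ from then on. This bound gives $(\hat t,\hat u,\omega)=(1,1,0)+O(a^{1/2})$.

During this phase, $u/t$ goes from $2+o(1)$ to $1+o(1)$ by steps of size $o(1)$. At some iteration it equals $\frac32+o(1)$. As $h(\frac32)=3$ and $U\leq3$, we then have $\omega\geq3-\sqrt3-o(1)\geq1$. The claim is proved.

\section{Conclusion}\label{sec:concl}

We showed that the multi-view algorithm of \cite{PV} converges without any smoothing of its $\ell_1$ cost-to-move. On semi-algebraic problems, the original weights always lead to a $\lambda$-critical point. Harmonic or adaptive weights lead bounded runs to a critical point, and no other condition of the form $\lambda_k\asymp k^{-\beta}$ guarantees convergence. The proofs make little use of the imaging model, so they may also serve for other alternating schemes in which one block is updated by sparse increments.

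\appendix

\section{Proof of the second and third points of Theorem \ref{th:main}}\label{app:A}

We use the following standard facts of semi-algebraic geometry \cite{BCR,vdD}.
\begin{itemize}
\item Sets defined from semi-algebraic data by first-order formulas are semi-algebraic. This applies to the graph of $\partial^\lambda L$ when $L$ is semi-algebraic.
\item A semi-algebraic family of nonempty sets has a semi-algebraic selection.
\item A semi-algebraic function on $(0,1)$ is $\mathcal C^1$ on some interval $(0,t_1)$, on which it and its derivative have constant sign (possibly zero). If it is not zero there, it is asymptotic at $0$ to $ct^{a}$, with $c\neq0$ and $a\in\mathbb Q$.
\end{itemize}

For $\lambda=0$, the next result is the nonsmooth {\L}ojasiewicz inequality \cite{BDLS}, and arguing along curves is classical in that case \cite{Kur}. The new case is $\lambda>0$, in which $v$ need not be a subgradient of $E$.

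\begin{proposition}\label{prop:loj}
Assume \textup{(H)} and let $L$ be semi-algebraic. Fix $\lambda\geq0$, $x^*\in\R^{(l+1)n}$ and $L^*\in\R$, and set
\[
E(z)=L(z)-L^*-\lambda\,g_0(x-x^*).
\]
There are $\delta\in(0,1)$ and $\alpha\in(\frac12,1)$ such that
\[
\norm v\geq E(z)^\alpha\qquad\text{whenever}\quad v\in\partial^\lambda L(z),\quad\norm{x-x^*}\leq\delta,\quad0<E(z)\leq\delta.
\]
\end{proposition}

\begin{proof}
Write $\gamma_i(x)=\frac12|\scp{\psi_i}{x-x^*}|$, so that $g_0(x-x^*)=\sum_i\gamma_i(x)$.

\smallskip\noindent\emph{Step 1: a chain rule along outgoing curves.} Let $(z(s),v(s))$ be a semi-algebraic curve, defined for small $s>0$, such that $v(s)\in\partial^\lambda L(z(s))$ and each $\gamma_i(x(s))$ is nondecreasing. We show that, for small $s$,
\begin{equation}\label{eq:chain}
(E\circ z)'(s)\leq\norm{v(s)}\,\norm{z'(s)}.
\end{equation}
For small $s$, the maps $z$ and $L\circ z$ are $\mathcal C^1$, and each $\scp{\psi_i}{x(s)-x^*}$ has constant sign. Since $\gamma_i\circ x$ is nondecreasing, its derivative is $\frac12|\scp{\psi_i}{x'}|$. Hence $\frac{d}{ds}g_0(x-x^*)=g_0(x')$. Write $v=w+\lambda(p,0)$, with $w\in\partial L(z)$ and $p\in K=-K$. The Fr\'echet subgradient inequality, applied along the curve on both sides of $s$, gives
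\[
(L\circ z)'=\scp{w}{z'}=\scp v{z'}-\lambda\scp p{x'}\leq\norm v\norm{z'}+\lambda g_0(x').
\]
Subtracting $\lambda g_0(x')$ proves \eqref{eq:chain}.

\smallskip\noindent\emph{Step 2: excluding $\norm v=O(E)$.} Let $B$ be the set of pairs $(\bar z,c)$, with $c>0$, such that for every $\epsilon>0$ there are $z$ and $v\in\partial^\lambda L(z)$ satisfying
\begin{equation}\label{eq:bad}
\norm{z-\bar z}\leq\epsilon,\qquad0<E(z)\leq\epsilon,\qquad\norm v\leq c\,E(z).
\end{equation}
This set is semi-algebraic. We claim that, for some $\delta>0$, none of its elements satisfies $\norm{\bar x-x^*}\leq\delta$.

Otherwise there is a semi-algebraic map $t\mapsto(\bar z(t),c(t))\in B$ with $\norm{\bar x(t)-x^*}\leq t$. The functions $\bar\gamma_i(t)=\gamma_i(\bar x(t))$ are nonnegative and tend to $0$ as $t\to0$. So there is an interval $(0,t_1)$ on which this map is $\mathcal C^1$ and, for each $i$, either $\bar\gamma_i\equiv0$ or $\bar\gamma_i'>0$.

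Fix $t_0\in(0,t_1)$. For small $s>0$, select semi-algebraically a solution $(z(s),v(s))$ of \eqref{eq:bad} for the pair $(\bar z(t_0+s),c(t_0+s))$ and for $\epsilon=s^2$. Then
\[
\gamma_i(x(s))=\bar\gamma_i(t_0+s)+O(s^2).
\]
This function tends to $\bar\gamma_i(t_0)$ as $s\to0$. It is also at least $\bar\gamma_i(t_0)$ for small $s$: this is trivial if $\bar\gamma_i\equiv0$, and follows from $\bar\gamma_i'(t_0)>0$ otherwise. Being monotone near $0$, it is nondecreasing there. Step 1 now gives
\[
(\log E\circ z)'(s)\leq(c(t_0)+1)\norm{z'(s)}
\]
for small $s$. The coordinates of $z(s)$ are bounded and monotone near $0$, so $\norm{z'}$ is integrable there. Hence $\log E(z(s))$ is bounded below as $s\to0$. This contradicts $E(z(s))\leq s^2$ and proves the claim.

\smallskip\noindent\emph{Step 3: the exponent.} For $e>0$, let
\[
M(e)=\inf\big(\{1\}\cup\{\norm v:\ v\in\partial^\lambda L(z),\ \norm{x-x^*}\leq\delta,\ E(z)=e\}\big).
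\]
The points $z$ involved lie in a compact set, because $\theta\in\Theta$. If $M(e)/e$ were bounded along a sequence $e\to0$, a cluster point of near-minimizers would give an element of $B$ excluded by Step 2. Thus $M(e)/e\to\infty$. As $M$ is semi-algebraic, $M(e)\sim c_0e^{\alpha_0}$ with $c_0>0$ and $\alpha_0<1$. It remains to choose $\alpha$ with $\max(\alpha_0,\frac12)<\alpha<1$ and to decrease $\delta$.
\end{proof}

We also need an estimate for a recursion, in the spirit of Chung's lemma \cite{Chung}.

\begin{lemma}\label{lem:seq}
Let $\alpha\in(\frac12,1)$, and let $(b_k)$ be positive and bounded, with $(kb_k)$ nondecreasing. If $E_k\geq0$ and $E_{k+1}^{2\alpha}\leq C(E_k-E_{k+1}+b_k^2)$ for $k\geq k_0$, then $E_k\lesssim b_k^{1/\alpha}$.
\end{lemma}

\begin{proof}
We have $b_1/k\leq b_k\leq(1+1/k)b_{k+1}\leq2b_{k+1}$. Since $1<1/\alpha<2$ and $(b_k)$ is bounded,
\[
b_k^{1/\alpha}-b_{k+1}^{1/\alpha}\leq\frac3k\,b_{k+1}^{1/\alpha}\leq C'b_{k+1}^2.
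\]
Choose $M$ such that $E_{k_0}\leq Mb_{k_0}^{1/\alpha}$ and $M^{2\alpha}\geq C(MC'+4)$. If we had $E_k\leq Mb_k^{1/\alpha}$ and $E_{k+1}>Mb_{k+1}^{1/\alpha}$ for some $k\geq k_0$, the recursion would give $M^{2\alpha}b_{k+1}^2<C(MC'+4)b_{k+1}^2$, which is false. The lemma follows by induction.
\end{proof}

From now on, $L^*=\lim_kL(z^k)$ and $r_k=L(z^k)-L^*\geq0$.

\begin{proof}[Proof of the second point]
Since $\lambda_k\geq\lambda>0$, \eqref{eq:g} and \eqref{eq:dec} give $\sum_ke_k<\infty$. So $(x^k)$ converges to some $x^*$, and \eqref{eq:w} is available. Let $E$ be as in Proposition \ref{prop:loj} and $E_k=E(z^k)$. By \eqref{eq:dec} and the triangle inequality for $g_0$,
\begin{equation}\label{eq:Edec}
E_k-E_{k+1}\geq(\lambda_k-\lambda)\,g_0(x^{k+1}-x^k)+\frac{\kappa\lambda_\theta}2d_k^2\geq\frac{\kappa\lambda_\theta}2d_k^2.
\end{equation}
As $E_k\to0$, it follows that $E_k\geq0$. By \eqref{eq:w}, the vector $v_{k+1}=w_{k+1}+\lambda(p_k,0)$ belongs to $\partial^\lambda L(z^{k+1})$ and satisfies $\norm{v_{k+1}}\lesssim d_k+1/k$. For large $k$, Proposition \ref{prop:loj} and \eqref{eq:Edec} give
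\[
E_{k+1}^{2\alpha}\leq\norm{v_{k+1}}^2\lesssim E_k-E_{k+1}+k^{-2}.
\]
Lemma \ref{lem:seq} with $b_k=1/k$ yields $E_k\lesssim k^{-1/\alpha}$. By \eqref{eq:Edec} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:dyadic}
\sum_{j=k}^{2k-1}d_j\lesssim(kE_k)^{1/2}\lesssim k^{-(1-\alpha)/(2\alpha)}.
\end{equation}
Summing over dyadic blocks gives the same bound for $\sum_{j\geq k}d_j$. The run thus has finite length. Its limit is $\lambda$-critical because $v_k\to0$ and $\partial^\lambda L$ has a closed graph.
\end{proof}

\begin{proof}[Proof of the third point]
For $\lambda=0$, the function $E=L-L^*$ does not depend on $x^*$. Cover the closure of $\{x^k\}$ by finitely many of the balls given by Proposition \ref{prop:loj}, and let $\alpha$ be the largest of their exponents. For large $k$, \eqref{eq:w} and \eqref{eq:dec} give
\begin{equation}\label{eq:rec}
r_{k+1}^{2\alpha}\leq\norm{w_{k+1}}^2\lesssim d_k^2+\lambda_k^2\lesssim r_k-r_{k+1}+\lambda_k^2.
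\end{equation}

(a) Let $b_k=k^{-1}\max_{j\leq k}j\lambda_j$. Then $(kb_k)$ is nondecreasing and $b_k\asymp\lambda_k$, so Lemma \ref{lem:seq} gives $r_k^\alpha\lesssim\lambda_k$. If $r_k=0$, then $e_k=0$. Otherwise, by \eqref{eq:dec} and the concavity of $r\mapsto r^{1-\alpha}$,
\[
e_k\lesssim\frac{r_k-r_{k+1}}{\lambda_k}\lesssim\frac{r_k-r_{k+1}}{r_k^\alpha}\leq\frac{r_k^{1-\alpha}-r_{k+1}^{1-\alpha}}{1-\alpha}.
\]
Hence $\sum_{j\geq k}e_j\lesssim r_k^{1-\alpha}\lesssim\lambda_k^{(1-\alpha)/\alpha}$.

(b) Lemma \ref{lem:seq}, applied to \eqref{eq:rec} with $b_k=1/k$, gives $r_k\lesssim k^{-1/\alpha}$. Arguing as in \eqref{eq:dyadic}, with $r_k$ in place of $E_k$, we get $\sum_{j\geq k}d_j\lesssim k^{-(1-\alpha)/(2\alpha)}$.

If $\lambda_k\asymp1/k$, both bounds hold, and the rate follows with $\gamma=(1-\alpha)/(2\alpha)$. The limit is critical because $w_k\to0$ by \eqref{eq:rec}.
\end{proof}

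\section{Proof of the fourth point of Theorem \ref{th:main}}\label{app:B}

We adapt the scheme of \cite{AB,BST}. The role of the previous step length is played by
\[
\sigma_k=\min(\mu,e_{k-1})+\varepsilon_k,\qquad k\geq2.
\]
It satisfies $0<\sigma_k\leq\mu+\varepsilon_k$ and $\sigma_{k+1}\leq\rho\sigma_k+e_k+d_k$. For $e\geq0$, we have
\[
\min(e,\mu+\varepsilon_k)\leq(\mu+\varepsilon_k)\min(1,e/\mu)\leq\min(\mu,e)+\varepsilon_k.
\]
We combine this with \eqref{eq:g}, \eqref{eq:w} and \eqref{eq:dec}, and use $\varepsilon_{k-1}\leq\varepsilon_k/\rho$ and $d_{k-1}\leq\varepsilon_k$. This gives
\begin{equation}\label{eq:two}
r_k-r_{k+1}\gtrsim e_k\min(e_k,\sigma_k)+d_k^2,\qquad\norm{w_k}\lesssim\sigma_k.
\end{equation}

Let $\Omega$ be the compact set of cluster points of the run. By \eqref{eq:w}, $(w_k)$ is bounded. Hence $\partial L\neq\emptyset$ on $\Omega$, and $f$ has bounded subgradients $s_k$ at the points $x^k$, $k\geq2$. If a subsequence tends to $\bar z\in\Omega$, the inequality $f(x^k)\leq f(\bar x)+\scp{s_k}{x^k-\bar x}$ and lower semicontinuity show that $f(x^k)\to f(\bar x)$ along it. Thus $L=L^*$ on $\Omega$.

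By \cite[Lemma 6]{BST}, if a function is constant on a compact set and has the KL property at each of its points, then \eqref{eq:KL} holds with a single $\chi$ on a neighborhood of that set. For large $k$, put $D_k=\chi(r_k)-\chi(r_{k+1})$. If $r_k>0$, concavity and \eqref{eq:two} give
\[
D_k\geq\frac{r_k-r_{k+1}}{\norm{w_k}}\gtrsim\frac{e_k\min(e_k,\sigma_k)+d_k^2}{\sigma_k}.
\]
Let $\eta=(1-\rho)/4$. Each of $e_k$ and $d_k$ is either at most $\eta\sigma_k$ or, by the last inequality, at most a constant times $D_k$. Therefore
\[
e_k+d_k\leq2\eta\sigma_k+CD_k,\qquad\sigma_{k+1}\leq\frac{1+\rho}2\,\sigma_k+CD_k.
\]
These inequalities also hold if $r_k=0$, since then $e_k=d_k=0$. Summing them, we obtain for large $k$
\begin{equation}\label{eq:tail}
T_k:=\sum_{j\geq k}(\sigma_j+e_j+d_j)\lesssim\sigma_k+\chi(r_k).
\end{equation}
The run has finite length. Its limit $z^*$ is critical because $\norm{w_k}\lesssim\sigma_k\to0$.

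Finally, suppose that $L$ has exponent $\alpha\in[\frac12,1)$ at $z^*$. Since $\Omega=\{z^*\}$, we may take $\chi(r)=cr^{1-\alpha}$, and then $r_k^\alpha\lesssim\sigma_k$. Let $b=\alpha/(1-\alpha)\geq1$. By \eqref{eq:tail},
\[
T_k\lesssim\sigma_k^{1/b}\leq(T_k-T_{k+1})^{1/b},
\]
that is, $T_{k+1}\leq T_k-c'T_k^b$ for some $c'>0$ and all large $k$. If $b=1$, the decay is geometric. If $b>1$, convexity gives $T_{k+1}^{1-b}\geq T_k^{1-b}+c'(b-1)$, so that $T_k\lesssim k^{-1/(b-1)}=k^{-(1-\alpha)/(2\alpha-1)}$. As $\norm{z^k-z^*}\leq T_k$, the proof is complete. \qed

\end{document}
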